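# THE PRICE OF TUNING A RECURSIVE FORECAST COMBINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely one can match the exponentiated gradient forecast combination whose learning rate is chosen ex post. With three or more forecasts, square loss, and learning rates $\eta t^{-1/2}$, every grid of $e^{o(\sqrt T)}$ values of $\eta$ can miss the best value by a loss linear in the sample size $T$. Nevertheless, we give a procedure that comes within $O(\ln T)$ of the best value, for all bounded data and uniformly in the number of forecasts. We also find the minimax order of the error for learning rates $\eta t^{-\alpha}$, $0<\alpha\le1/2$, under square and Huber loss.

## 1. INTRODUCTION

This paper studies the cost of not knowing the learning rate in recursive forecast combination. Sancetta (2010) combines $K$ forecasts by exponentiated gradient steps of size $\eta t^{-\alpha}$ (Kivinen and Warmuth, 1997), each followed by a projection that keeps the weights at or above $\gamma/K$ (Herbster and Warmuth, 2001). He reports that the method is sensitive to $\eta$, proposes to combine runs over a finite grid, and compares the outcome in simulations with the grid value that is best ex post.

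What does it cost to match that benchmark when $\eta$ may be any number in $(0,1]$? The benchmark is the realized loss of a complete run, which can be far below any upper bound on that loss. The contributions are three.

1. Under square loss, one procedure matches every choice of $(\eta,\alpha,\gamma)$ with error $O(\ln T+\eta^2\sum_{t\le T}t^{-2\alpha})$, uniformly in $K$.
2. For $K\ge3$, the minimax error relative to the best $\eta$ has order $\sum_{t\le T}t^{-2\alpha}$ under square loss and $T^{1-2\alpha/3}$ under Huber loss.
3. Grids cannot achieve this. Unless a grid has exponentially many points in $T^{1-\alpha}$, its best member can have linear error.

Point (1) rests on an inequality: to first order, a run can become more sensitive to its parameters only in rounds where a small correction, known in advance, would have lowered its loss. The gain from that correction pays for the sensitivity.

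Koolen, van Erven, and Grünwald (2014) compete with the empirically best learning rate of the loss-based algorithm, up to polylogarithmic factors multiplying its regret. In their problem all runs are updated with the same vector, whereas here each run generates its own gradients. MetaGrad (van Erven, Koolen, and van der Hoeven, 2021) also feeds one common gradient to all its learning rates. Lillo, Livieri, and Palmari (2026) learn the gain of a score-driven filter, and they point out that their bounds do not cover the paths that other gains would have generated. Devaine, Gaillard, Goude, and Stoltz (2013) calibrate learning rates empirically on grids. Gupta and Roughgarden (2017) justify grids for the step size of Euclidean gradient descent by a stability argument.

Stability fails for the entropic update. Vansover-Hager, Schliserman, Schlisselberg, and Koren (2026) show that mirror descent can amplify a perturbation exponentially in the sum of its steps, and they give a matching upper bound. A covering argument based on sensitivity of this order gives, for $\alpha=1/2$, errors $T^{1/2}$ under square loss and $T^{3/4}$ under Huber loss. We obtain $\ln T$ and $T^{2/3}$, and we show that neither can be improved.

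Section 2 states the procedure and its guarantee. Section 3 discusses tightness, grids, and two applications. The Appendix contains the proofs.

## 2. TUNING THE RECURSIVE COMBINATION

At time $t$, weights $w$ in the unit simplex $\mathcal S^K$ are applied to forecasts $X_t\in\mathbb R^K$ of a target $Y_t$. The loss is $l_t(w):=l(Y_t,\langle w,X_t\rangle)$. The data are arbitrary, and the upper bound uses only the following properties of $l_t$.

**Condition 1.** Each $l_t$ is convex and differentiable, and for all $w,v\in\mathcal S^K$,
$$|\nabla l_t(w)|_\infty\le2,\qquad|\nabla l_t(w)-\nabla l_t(v)|_\infty\le|w-v|_1 .$$

Call the data *bounded* if all $Y_t$ and $X_{tk}$ lie in $[-1,1]$. For bounded data, Condition 1 holds for the *square loss* $\frac12(y-p)^2$. It also holds for the *Huber loss*, which equals the square loss when $|y-p|\le\frac12$ and equals $\frac12|y-p|-\frac18$ otherwise.

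The recursion to be tuned is the following.

**Algorithm 1**

Choose $w_1\in\operatorname{int}\mathcal S^K$, learning rates $\eta_t\ge0$, and $\gamma\in[0,1)$. For $t=1,2,\dots$, set
$$g_t:=\nabla l_t(w_t),\qquad w'_{tk}:=\frac{w_{tk}e^{-\eta_tg_{tk}}}{\sum_jw_{tj}e^{-\eta_tg_{tj}}},\qquad w_{t+1,k}:=\max\{\gamma/K,\ c_tw'_{tk}\},$$
where $c_t$ makes the new weights sum to one.

The last step is the exact relative entropy projection onto $\mathcal G:=\mathcal S^K\cap[\gamma/K,1]^K$, as defined in Sancetta (2010, Sect. 2.2). The pseudocode there rescales only once, which can leave a weight below $\gamma/K$. We use the exact projection throughout. The *standard runs* have equal initial weights and $\eta_t=\eta t^{-\alpha}$, with $\eta\in(0,1]$ and $\alpha\in(0,1/2]$.

To tune several parameters at once, index the runs by $\xi\in\Xi:=(0,1)^d$. Write $\partial$ for the gradient in $\xi$, $|\cdot|$ for the Euclidean norm, and $L_T(\xi):=\sum_{t\le T}l_t(w_t(\xi))$.

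**Condition 2.** The functions $w_1(\xi)$, $\eta_t(\xi)$, and $\gamma(\xi)$ are continuously differentiable, and for some $A\ge1$,
$$\max\{\eta_t,|\partial\eta_t|\}\le At,\qquad|\partial\gamma|^2\le A^2\gamma(1-\gamma),\qquad\sum_k|\partial w_{1k}|^2/w_{1k}\le A^2 .$$

**Example 1.** The standard runs with $\eta=\xi_1$, $\alpha=\xi_2/2$, and $\gamma=\sin^2(\pi\xi_3/2)$ satisfy Condition 2 with $d=3$ and $A=\pi$, for every $K$.

### 2.1. Shrinkage Toward the Sensitive Weights

The map $\xi\mapsto w_t(\xi)$ is locally Lipschitz (Lemma A.1). Put $\psi_{tk}:=\partial\ln w_{tk}$, with value zero on the null set where the derivative does not exist. Define
$$Q_t:=\sum_kw_{tk}|\psi_{tk}|^2,\qquad R_t:=A^2t^4+\sum_{r<t}\frac{Q_r}r,\qquad N_t:=Q_t+R_t,$$
$$q_{tk}:=w_{tk}\,\frac{|\psi_{tk}|^2+R_t}{N_t}.$$
Thus $Q_t$ is the trace of the Fisher information of the weights, viewed as a distribution with parameter $\xi$. The vector $q_t\in\mathcal S^K$ favors the forecasts whose weights react most to $\xi$. All these quantities depend only on data before time $t$.

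**Algorithm 2**

Choose $\lambda\in(0,1]$. Set $\nu:=(d+1)/2$ and $\tilde L_0:=0$. For $t=1,2,\dots$ and each $\xi$, set
$$\rho_t:=\min\{1/2,\ \nu\eta_t/\lambda\},\qquad\tilde w_t:=(1-\rho_t)w_t+\rho_tq_t .$$
Forecast with the weights
$$\hat w_t:=\frac{\int_\Xi\tilde w_t\,e^{-\lambda\tilde L_{t-1}}\,d\xi}{\int_\Xi e^{-\lambda\tilde L_{t-1}}\,d\xi},$$
and then set $\tilde L_t:=\tilde L_{t-1}+l_t(\tilde w_t)$.

The corrected weights $\tilde w_t$ are not fed back into Algorithm 1.

### 2.2. Motivation via Fisher Information

The average over $\xi$ is the usual exponentially weighted mixture (Vovk, 1990; Cesa-Bianchi and Lugosi, 2006). As in universal coding (Rissanen, 1996), its cost grows with the logarithm of the Fisher information. In our proof this cost is $\nu\lambda^{-1}\ln N_{T+1}$, and it can be polynomial in $T$. However, Lemma A.1 shows that
$$\ln\frac{N_{t+1}}{N_t}\le\eta_t\langle g_t,w_t-q_t\rangle+C\left(\eta_t^2+\frac1t\right).\tag{1}$$
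Moving a fraction $\rho_t$ of the way from $w_t$ to $q_t$ lowers the loss by $\rho_t\langle g_t,w_t-q_t\rangle$, to first order. The choice $\rho_t=\nu\eta_t/\lambda$ therefore cancels the leading term of the cost.

Reweighting by a squared score resembles the flattening of Kotłowski, Grünwald, and de Rooij (2010), which repairs plug-in prediction in exponential families. Here its role is to offset the instability of a recursion.

### 2.3. Theoretical Performance

Write $\hat L_T:=\sum_{t\le T}l_t(\hat w_t)$.

**THEOREM 1.** *Under Conditions 1 and 2, for every $T$ and every $\xi\in\Xi$,*
$$\hat L_T-L_T(\xi)\le\frac C\lambda\ln\frac{2AT}\lambda+\frac C{\lambda^2}\sum_{t=1}^T\eta_t(\xi)^2+2\lambda T,$$
*where $C$ depends only on $d$. The term $2\lambda T$ can be dropped if each $e^{-\lambda l_t}$ is concave on a convex set containing $\{\tilde w_t(\xi):\xi\in\Xi\}$.*

**COROLLARY 1.** *For square loss and bounded data, apply Algorithm 2 to Example 1 with $\lambda=1/4$. There is an absolute constant $C$ such that, for all $K$, $T$, $\eta\in(0,1]$, $\alpha\in(0,1/2]$, and $\gamma\in[0,1)$,*
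$$\hat L_T-L_T(\eta,\alpha,\gamma)\le C\Big(\ln2T+\eta^2\sum_{t=1}^Tt^{-2\alpha}\Big).$$

The procedure does not use $T$. Against all runs with $\alpha=1/2$, its error is $O(\ln T)$. By comparison, the tuning term in Sancetta (2010, Thm. 4) has order $T^{1/2}\ln J$ for a grid of $J$ learning rates.

## 3. DISCUSSION

### 3.1. Tightness of the Bounds

Fix $K$, $\alpha\in(0,1/2]$, and $\gamma\in[0,1)$, and let $L_T(\eta)$ be the loss of the standard run. Define
$$V_T:=\inf\sup\Big[\sum_{t=1}^Tl(Y_t,\hat P_t)-\inf_{0<\eta\le1}L_T(\eta)\Big].$$
The supremum is over bounded data. The outer infimum is over all rules that choose a real number $\hat P_t$ from $X_t$ and the past.

**THEOREM 2.** *As $T\to\infty$, with constants depending only on $K$, $\alpha$, and $\gamma$:*

*(i) for square loss and $K\ge3$, $V_T\asymp T^{1-2\alpha}$ if $\alpha<1/2$, and $V_T\asymp\ln T$ if $\alpha=1/2$;*

*(ii) for Huber loss and $K\ge3$, $V_T\asymp T^{1-2\alpha/3}$;*

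*(iii) for $K=2$, $V_T\asymp\ln T$ under square loss, and $V_T=O(\sqrt{T\ln T})$ under Huber loss.*

The sum of squared learning rates in Theorem 1 is therefore unavoidable once there are three forecasts. Part (ii) also shows that the single number $\eta$ is harder to compete with than all fixed combinations, for which the error is $O(\sqrt{T\ln K})$.

### 3.2. Choosing the Learning Rate on a Grid

Call a rule *slow* if it chooses weights $v_t\in\mathcal S^K$ from the data before time $t$, and $|v_{t+1}-v_t|_1\le3t^{-\alpha}$ for all bounded data. Every standard run is slow. So is the combination of runs in Sancetta (2010, Sect. 3.6), whatever the grid (Lemma A.2).

**THEOREM 3.** *Consider square loss, and fix $K\ge3$, $\alpha$, and $\gamma$ as above. There is $c>0$ such that the following hold for all large $T$.*

*(i) For every probability measure $\mu$ on $(0,1]$, there are bounded data such that*
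$$\mu\Big\{\eta:L_T(\eta)\le\inf_{\eta'}L_T(\eta')+cT\Big\}\le\exp(-cT^{1-\alpha}).$$

*(ii) For every slow rule, there are bounded data on which its loss exceeds $\inf_\eta L_T(\eta)+cT$.*

Take $\mu$ uniform on a grid with fewer than $\exp(cT^{1-\alpha})$ points. By part (i), there are data on which every grid point has linear error. Part (i) also shows that, for fixed $\lambda$ and any prior $\mu$, the usual mixture bound $-\lambda^{-1}\ln\int e^{-\lambda L_T}d\mu$ can exceed $\inf L_T$ by a multiple of $T^{1-\alpha}$. The correction in Algorithm 2 removes this obstacle.

### 3.3. Unbounded Data

Boundedness can be replaced by Sancetta's tail condition, with no restriction on dependence.

**COROLLARY 2.** *Suppose that $\Pr(|Y_t|>x)$ and $\Pr(|X_{tk}|>x)$ are at most $c_1\exp(-c_2x^{c_3})$ for all $t$, $k$, and $x>0$. Given $T$ and $\tau>0$, choose $m\ge1$ with $c_1(K+1)T\exp(-c_2m^{c_3})\le e^{-\tau}$. For square loss there is a procedure such that, with probability at least $1-e^{-\tau}$, simultaneously for all standard runs,*
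$$\hat L_T-L_T(\eta,\alpha,\gamma)\le Cm^2\Big(\ln2mT+m^4\eta^2\sum_{t=1}^Tt^{-2\alpha}\Big),$$
*where $C$ is absolute.*

For $\alpha=1/2$ and the smallest admissible $m$, the error is polylogarithmic in $K$ and $T$.

### 3.4. Related Application: Portfolios

Let $X_t$ be arbitrary nonnegative, nonzero vectors of relative returns. Fix $\gamma\in(0,1)$, and let $w_t(\eta)$ be the standard run with $\alpha=1/2$ for the loss $-\ln\langle w,X_t\rangle$.

**COROLLARY 3.** *There is a portfolio rule such that, for all $T$ and an absolute constant $C$,*
$$\sum_{t=1}^T\ln\langle\hat w_t,X_t\rangle\ge\sup_{0<\eta\le1}\sum_{t=1}^T\ln\langle w_t(\eta),X_t\rangle-C(K/\gamma)^6\ln2T .$$

For fixed $K$ and $\gamma$, the wealth of the best tuned portfolio is thus attained up to a polynomial factor in $T$.

### 3.5. Further Remarks

The results concern attainable forecast accuracy. The integrands in Algorithm 2 can oscillate very rapidly, and we do not claim a polynomial time implementation. The constants have not been optimized. The absolute loss is not covered, because its runs are discontinuous in $\eta$.

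## REFERENCES

Adams, R.A. & J.J.F. Fournier (2003) *Sobolev Spaces*, 2nd ed. Academic Press.

Agrachev, A.A. & Y.L. Sachkov (2004) *Control Theory from the Geometric Viewpoint*. Springer.

Cesa-Bianchi, N. & G. Lugosi (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Devaine, M., P. Gaillard, Y. Goude, & G. Stoltz (2013) Forecasting electricity consumption by aggregating specialized experts. *Machine Learning* 90, 231–260.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gupta, R. & T. Roughgarden (2017) A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing* 46, 992–1017.

Herbster, M. & M.K. Warmuth (2001) Tracking the best linear predictor. *Journal of Machine Learning Research* 1, 281–309.

Kivinen, J. & M.K. Warmuth (1997) Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132, 1–63.

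Koolen, W.M., T. van Erven, & P. Grünwald (2014) Learning the learning rate for prediction with expert advice. *Advances in Neural Information Processing Systems* 27.

Kotłowski, W., P. Grünwald, & S. de Rooij (2010) Following the flattened leader. *Proceedings of the 23rd Conference on Learning Theory*.

Lillo, F., G. Livieri, & G. Palmari (2026) Online learning of scale parameters in score-driven filters. arXiv:2608.09218.

Rissanen, J. (1996) Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42, 40–47.

Sancetta, A. (2010) Recursive forecast combination for dependent heterogeneous data. *Econometric Theory* 26, 598–631.

van Erven, T., W.M. Koolen, & D. van der Hoeven (2021) MetaGrad: Adaptation using multiple learning rates in online learning. *Journal of Machine Learning Research* 22.

Vansover-Hager, S., M. Schliserman, O. Schlisselberg, & T. Koren (2026) Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431.

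Vovk, V. (1990) Aggregating strategies. *Proceedings of the 3rd Annual Workshop on Computational Learning Theory*, 371–386.

## APPENDIX: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute in Lemma A.1 and depend only on $d$ in the proof of Theorem 1. In the proofs of Theorems 2 and 3 and Lemma A.4, they may depend on $K$, $\alpha$, and $\gamma$.

### A.1. Proofs of Theorems and Corollaries

The lemmas used here are in Section A.2.

**Proof of Theorem 1.** Put $\Delta_t:=\langle g_t,w_t-q_t\rangle\in[-4,4]$ and $S_T:=\sum_{t\le T}\eta_t^2$. By Condition 1,
$$l_t(\tilde w_t)\le l_t(w_t)-\rho_t\Delta_t+2\rho_t^2 .$$
Together with (1), this gives, for almost every $\xi$,
$$\lambda l_t(\tilde w_t)+\nu\ln\frac{N_{t+1}}{N_t}\le\lambda l_t(w_t)+(\nu\eta_t-\lambda\rho_t)\Delta_t+2\lambda\rho_t^2+C(\eta_t^2+1/t).$$
The coefficient $\nu\eta_t-\lambda\rho_t$ vanishes unless $\nu\eta_t/\lambda>1/2$. In that case it lies between $0$ and $2\nu^2\eta_t^2/\lambda$. Summing over $t$ and using $N_1\le2A^2$, we obtain
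$$\lambda\tilde L_T+\nu\ln N_{T+1}\le\Phi+C\ln2AT,\qquad\Phi:=\lambda L_T+C_1S_T/\lambda,\tag{A.1}$$
with $C_1$ depending only on $d$.

For $t\le T$ we have $Q_t\le tR_{T+1}\le TN_{T+1}$. Hence
$$|\partial L_T|\le2\sum_{t\le T}Q_t^{1/2}\le2T^{3/2}N_{T+1}^{1/2},\qquad|\partial S_T|\le2A^2T^3 .$$
Since $N_{T+1}\ge1$, it follows that
$$1+|\partial\Phi|^{d+1}\le(2AT/\lambda)^CN_{T+1}^{\nu}.\tag{A.2}$$

Morrey's inequality (Adams and Fournier, 2003, Thm. 4.12) states that every locally Lipschitz $f$ on $\Xi$ satisfies $\sup|f|^{d+1}\le C\int_\Xi(|f|^{d+1}+|\partial f|^{d+1})$. Apply it to $f=e^{-\Phi/(d+1)}$. By (A.2) and (A.1),
$$\sup_\Xi e^{-\Phi}\le C\int_\Xi e^{-\Phi}\big(1+|\partial\Phi|^{d+1}\big)\le(2AT/\lambda)^C\int_\Xi e^{-\lambda\tilde L_T}.$$
Thus, for every $\xi$,
$$-\frac1\lambda\ln\int_\Xi e^{-\lambda\tilde L_T}\le L_T(\xi)+\frac{C_1S_T(\xi)}{\lambda^2}+\frac C\lambda\ln\frac{2AT}\lambda .$$

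The left side equals $\sum_{t\le T}-\lambda^{-1}\ln\mathrm E_te^{-\lambda l_t(\tilde w_t)}$, where $\mathrm E_t$ averages over $\xi$ with density proportional to $e^{-\lambda\tilde L_{t-1}}$. Under the concavity assumption, the $t$th term is at least $l_t(\hat w_t)$ by Jensen's inequality. In general, $l_t$ has range at most $4$, so Hoeffding's lemma and convexity show that the term is at least $l_t(\hat w_t)-2\lambda$. ■

**Proof of Corollary 1.** The function $e^{-u^2/8}$ is concave on $[-2,2]$, so Theorem 1 applies without its last term. The boundary values $\eta=1$, $\alpha=1/2$, and $\gamma=0$ follow by continuity of $L_T$. ■

**Proof of Corollary 2.** By the union bound, all the data lie in $[-m,m]$ with probability at least $1-e^{-\tau}$. Divide the data by $m$, truncate them to $[-1,1]$, and multiply the learning rates by $m^2$. On that event the runs are unchanged and the losses are divided by $m^2$. Argue as in Corollary 1, with $A=\pi m^2$. ■

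**Proof of Corollary 3.** Normalize so that $\max_kX_{tk}=1$, which changes neither the runs nor the error. Put $b:=\gamma/(2K)$. All entries of $w_t$ and $\tilde w_t$ are at least $b$, so their returns lie in $[b,1]$.

Use the loss $-b^2\ln p$ on $[b,1]$, extended below $b$ by its tangent, and multiply the learning rates by $b^{-2}$. The runs are unchanged, Condition 1 holds, and $p^{b^2}$ is concave. Apply Theorem 1 with $d=1$, $A=b^{-2}$, and $\lambda=1$, and divide by $b^2$. ■

**Proof of Theorem 2: upper bounds.** Part (i) follows from Corollary 1.

For (ii), restart Algorithm 2 on each block $n\le t<2n$, where $n=1,2,4,\dots$. Take $d=K$. One coordinate of $\xi$ is $\eta$. The others, multiplied by $\pi/2$, are spherical coordinates for the square roots of the weights at the start of the block. Condition 2 holds with $A=\pi\sqrt K$, and this family contains the continuation of every standard run with $\eta<1$. The case $\eta=1$ follows by continuity.

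On the block, $\sum\eta_t^2\le n^{1-2\alpha}$. With $\lambda=n^{-2\alpha/3}$, Theorem 1 bounds the error on the block, or on any initial part of it, by
$$C\big(n^{2\alpha/3}\ln2n+n^{1-2\alpha/3}\big)\le Cn^{1-2\alpha/3}.$$
Summing over blocks gives the claim.

For (iii), let $\theta$ be the log odds of the first weight. The update subtracts $\eta t^{-\alpha}(g_{t1}-g_{t2})$ from $\theta$ and truncates the result to a fixed interval. As a function of $\theta$, the difference $g_{t1}-g_{t2}$ is nondecreasing, with slope at most $(X_{t1}-X_{t2})^2/4\le1$. The update is therefore $1$-Lipschitz in $\theta$ and $4$-Lipschitz in $\eta$, so $L_T$ is $CT^2$-Lipschitz in $\eta$. Exponential weighting over $T^2$ equally spaced values of $\eta$ gives both bounds. ■

**A construction for the lower bounds.** We use random data, since the supremum over data is at least the expectation.

Round 1 has $X_1=(1,0,\dots,0)$ and $Y_1=1/K+y$, with $y>0$ small and fixed. It raises the log odds of the first weight by $\eta y$. As $\eta$ ranges over $[1/2,1]$, the new weights trace a segment on which all entries exceed $\gamma/K$. The first weight ranges over an interval $[z_0-2\delta,z_0+2\delta]$, and we take $y$ small enough that $\delta\le1/20$.

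Let $z$ denote the first weight minus $z_0$. It is the combined forecast when the individual forecasts are
$$X^*:=(1-z_0,-z_0,\dots,-z_0).$$
An *idle* round has $X_t=0$ and $Y_t=0$, so no run moves or loses. Rounds $2,\dots,t_0-1$ are idle, where $t_0:=\lceil T/2\rceil$, as are any rounds left over at the end. Put $h:=t_0^{-\alpha}$. From $t_0$ to $T$, every run with $\eta\in[1/2,1]$ has learning rates in $[h/4,h]$.

Suppose now that $K\ge3$. Forecasts $3,\dots,K$ will always coincide. A run is then described by its *state* $a\in\mathcal S^3$, which lists the first weight, the second weight, and the sum of the others. Let $\mathcal U$ be the relatively open convex set of states at which all $K$ weights exceed $\gamma/K$. Let $\Gamma\subset\mathcal U$ be the segment created in round 1, and let $\Gamma_\pm$ be the parts of it where $|z\mp\delta|\le\delta/10$.

From $t_0$ on, the data consist of *cycles*. Fix an integer $n$, and let $C_0$ be as in Lemma A.4. At the start of each cycle there are compact intervals $I_\pm\subset[1/2,1]$ with the following property, which clearly holds at $t_0$.

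> **(P)** The runs with $\eta\in I_\pm$ satisfy $|z\mp\delta|\le\delta/10$, and their states form a set within Hausdorff distance $C_0/(nh)$ of $\Gamma_\pm$.

A cycle begins with a *test*, specified in each proof below. The test selects a sign $\varsigma$ and moves the state of each run in $I_\varsigma$ by at most some number $\beta$. If $\beta+1/(nh)$ is small enough, Lemma A.4 with $\epsilon=\beta+C_0/(nh)$ supplies $n$ further rounds that complete the cycle. After them, (P) holds for two subintervals of $I_\varsigma$. During them, each run in $I_\varsigma$ loses at most
$$C\Big(\frac{\beta^2}h+\frac1{nh^2}\Big).\tag{A.3}$$

The selected intervals are nested, so they have a common point $\eta^*$. All losses are nonnegative. The error of any rule is therefore at least its excess loss over the run $\eta^*$ during the tests, minus (A.3) for each cycle, minus $1$ for the first round.

**Proof of Theorem 2: lower bounds.**

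*Square loss, $K\ge3$, $\alpha<1/2$.* The test is one round with forecasts $X^*$ and target $\varsigma$, a fair random sign. Every rule has expected loss at least $1/2$. Each run in $I_\varsigma$ loses at most $\frac12(1-0.9\delta)^2\le\frac12-0.8\delta$.

By Lemma A.2 we may take $\beta=2h$. Let $n:=\lceil B/h^2\rceil$, with $B$ a large constant. Then (A.3) is at most $C(h+1/B)\le0.4\delta$ for large $T$. Each cycle contributes at least $0.4\delta$ in expectation, and the number of cycles has order $Th^2\asymp T^{1-2\alpha}$.

*Square loss, $K\ge2$, any $\alpha$.* No cycles are needed. Draw $Z$ from the density proportional to $\cos^2(\pi z/4\delta)$ on $[-2\delta,2\delta]$. Starting at $t_0$, play $m:=\lfloor h^{-1/2}\rfloor$ rounds with forecasts $X^*$ and with targets in $\{-1,1\}$ that are conditionally independent with mean $Z$.

Some run has $z=Z$ at $t_0$. By Lemma A.2, its loss in these rounds exceeds that of the constant forecast $Z$ by at most $Chm^2\le C$. In the $i$th of these rounds, the expected excess loss of a forecast $\hat P$ over $Z$ is $\frac12\mathrm E(\hat P-Z)^2$. The van Trees inequality (Gill and Levit, 1995) gives
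$$\mathrm E(\hat P-Z)^2\ge\big[(i-1)\,\mathrm E(1-Z^2)^{-1}+\mathcal I\big]^{-1}\ge c/i,$$
where $\mathcal I<\infty$ is the Fisher information of the prior. Hence $V_T\ge c\ln m-C$, which is of order $\ln T$.

*Huber loss, $K\ge3$.* Let $m:=\lceil Bh^{-2/3}\rceil$ and $n:=m^2$. The test uses forecasts $X^*$ and fair independent signs $Y_1,Y_2,\dots$ as targets, with time counted from the start of the test. Let $W_i$ be their partial sums. The test stops at $\tau:=\min\{m^2,\inf\{i:|W_i|=m\}\}$, and $\varsigma$ is the sign of $W_\tau$, taken positive at zero.

We have $\mathrm EW_\tau^2\ge m^2\Pr(|W_\tau|=m)$ and also $\mathrm EW_\tau^2=\mathrm E\tau\ge m^2\Pr(|W_\tau|<m)$. So $\mathrm EW_\tau^2\ge m^2/2$, and $\mathrm E|W_\tau|\ge m/2$. For $Y=\pm1$,
$$l(Y,p)\ge\tfrac38-\tfrac12Yp,\qquad\text{with equality when }|p|\le\tfrac12 .$$
Every rule therefore has expected test loss at least $\frac38\mathrm E\tau$.

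Consider a run in $I_\pm$, with decreasing learning rates $h_i\in[h/4,h]$. As long as it has stayed in $\mathcal U$ with $|z|\le1/2$, the log odds of its first weight have changed after $i$ rounds by $\zeta_i:=\frac12\sum_{j\le i}h_jY_j$. Summation by parts gives $|\zeta_i|\le hm/2$, which tends to zero. For large $T$ the run thus stays in that region throughout the test, and we may take $\beta=hm$.

Its forecast in round $i$ is $z_1+\Psi'(\zeta_{i-1})$, where $z_1$ is its first forecast and $\Psi$ is a function with $\Psi(0)=\Psi'(0)=0$ and $0\le\Psi''\le1/4$. By Taylor's theorem and another summation by parts,
$$\frac12\sum_{i\le\tau}Y_i\Psi'(\zeta_{i-1})\ge\sum_{i\le\tau}\frac{\Psi(\zeta_i)-\Psi(\zeta_{i-1})}{h_i}-\frac{hm^2}{32}\ge-\frac4h\max_{i\le\tau}\Psi(\zeta_i)-\frac{hm^2}{32}\ge-hm^2 .$$
Each run in $I_\varsigma$ therefore has test loss at most $\frac38\tau-0.45\delta|W_\tau|+hm^2$.

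The cost (A.3) is at most $C(hm^2+m/B^3)$, and $hm^2=o(m)$. For $B$ large and then $T$ large, each cycle contributes at least $0.1\delta m$ in expectation. A cycle lasts at most $2m^2=o(T)$ rounds, so we can play a fixed number of cycles of order $T/m^2$. This gives $V_T\ge cT/m\asymp T^{1-2\alpha/3}$. ■

**Proof of Theorem 3.** Let $m:=\lfloor\kappa/h\rfloor$ and $n:=\lceil B/h\rceil$, where $0<\kappa\le\delta/30$. The test draws one fair sign $\varsigma$ and plays $m$ rounds with forecasts $X^*$ and target $\varsigma\delta$.

During a test, the forecast of a slow rule changes by at most $3\kappa\le\delta/10$. Its first forecast is fixed before $\varsigma$ is drawn. With conditional probability $1/2$ the two have opposite signs, counting zero as positive. The rule then loses at least $\frac12m(0.9\delta)^2\ge0.4m\delta^2$.

Each run in $I_\varsigma$ loses at most $\frac12m(\delta/5)^2=0.02m\delta^2$ in the test, and we may take $\beta=2\kappa$. Choose $\kappa$ small and then $B$ large. For large $T$, (A.3) is at most $C(\kappa^2+1/B)/h\le0.02m\delta^2$.

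There are $M\asymp T^{1-\alpha}$ cycles, with $Mm\asymp T$, and $L_T(\eta^*)\le0.04Mm\delta^2+1$. By Hoeffding's inequality, a fixed slow rule has the wrong sign in at least $M/4$ tests, except with probability at most $e^{-M/8}$. It then loses at least $0.1Mm\delta^2$. This proves (ii).

For (i), apply the same bound to each standard run and integrate with respect to $\mu$. By Fubini's theorem, some realization of the signs has an exceptional set of $\mu$-measure at most $e^{-M/8}$. ■

### A.2. Technical Lemmas

**LEMMA A.1.** *Under Conditions 1 and 2, each $w_t$ is locally Lipschitz in $\xi$. For almost every $\xi$ and all $t$, inequality (1) holds with an absolute constant.*

**Proof.** The normalizer in Algorithm 1 is
$$c_t=\min_{\emptyset\ne J\subset\{1,\dots,K\}}\frac{1-\gamma(K-|J|)/K}{\sum_{k\in J}w'_{tk}}\in(0,1].$$
By induction, $w_t$, $g_t$, $w'_t$, and $c_t$ are locally Lipschitz. By Rademacher's theorem, they are all differentiable at almost every $\xi$. Fix such a point, drop the index $t$ where possible, and write $h:=\eta_t$ and $\Delta:=\langle g,w-q\rangle$.

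*The gradient step.* For each coordinate $j$ of $\xi$, convexity gives $\langle\partial_jg,\partial_jw\rangle\ge0$, and Condition 1 gives $|\partial_jg|_\infty\le|\partial_jw|_1$. Summing over $j$ and using the Cauchy–Schwarz inequality,
$$\sum_kw_k\langle\psi_k,\partial g_k\rangle\ge0,\qquad|\partial g_k|^2\le Q.\tag{A.4}$$

The vectors $\psi'_k:=\partial\ln w'_k$ have mean zero under $w'$. They differ from $\psi_k-h\,\partial g_k-g_k\,\partial h$ by a vector that does not depend on $k$. Therefore
$$Q':=\sum_kw'_k|\psi'_k|^2\le\big(Z^{1/2}+2At\big)^2,\qquad Z:=\sum_kw'_k|\psi_k-h\,\partial g_k|^2 .$$

Put $e_k:=\exp\{-h(g_k-\langle w,g\rangle)\}$. Jensen's inequality gives $\sum_kw_ke_k\ge1$, so $w'_k\le w_ke_k$.

Suppose $h\le1$. Then $|e_k-1|\le Ch$. Expanding the square and using (A.4),
$$Z\le\sum_kw_ke_k|\psi_k|^2-2h\sum_kw_k\langle\psi_k,\partial g_k\rangle+Ch^2Q\le\sum_kw_ke_k|\psi_k|^2+Ch^2Q .$$
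Add $R\le R\sum_kw_ke_k$, and note that $\sum_kq_ke_k\le1+h\Delta+Ch^2$. This yields
$$Z+R\le N\Big(\sum_kq_ke_k+Ch^2\Big)\le N\exp(h\Delta+C_2h^2),\tag{A.5}$$
where we take $C_2\ge10$. If $h>1$, then $Z+R\le e^{4h}(1+h)^2N$ and $\Delta\ge-4$, so the final bound in (A.5) still holds.

*The projection.* Let $J:=\{k:w_{t+1,k}>\gamma/K\}$, which is nonempty, and let $f:=1-|J|/K$. For $k\notin J$, the nonnegative function $w_{t+1,k}-\gamma/K$ vanishes at our point, so $\partial w_{t+1,k}=\partial\gamma/K$. For $k\in J$, we have $w_{t+1,k}=c_tw'_k$ in a neighborhood, so $\psi_{t+1,k}=\psi'_k+\partial\ln c_t$.

The weights in $J$ have total mass $1-f\gamma$, and $\sum_{k\in J}w_{t+1,k}\psi_{t+1,k}=-f\,\partial\gamma$. Splitting the second moment over $J$ into its mean and variance parts gives
$$Q_{t+1}=\min_{v\in\mathbb R^d}\sum_{k\in J}c_tw'_k|\psi'_k-v|^2+\Big(\frac{f^2}{1-f\gamma}+\frac f\gamma\Big)|\partial\gamma|^2\le Q'+A^2 .$$
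If $\gamma=0$, then $f=0$ and the second term is absent.

*Conclusion.* We have $Q'\le(1+1/t)Z+8A^2t^3$ and $R_{t+1}-R_t\le Q_t/t+15A^2t^3$. Also $A^2t^3\le N_t/t$. Hence
$$N_{t+1}\le(1+1/t)(Z+R_t)+CN_t/t .$$
The exponent in (A.5) is at least $-4h+10h^2\ge-1$. So $N_{t+1}\le(1+C/t)N_t\exp(h\Delta+C_2h^2)$, which gives (1). ■

**LEMMA A.2.** *Under Condition 1, standard runs satisfy $|w_{t+1}-w_t|_1\le2\eta_t$. For square loss and bounded data, combine finitely many standard runs with the same $\alpha$, updating the weight of run $j$ in proportion to $\exp\{-t^{-1/2}l_t(w_t^j)\}$. The resulting rule is slow.*

**Proof.** Let $D$ denote relative entropy. Since $w_t\in\mathcal G$, the projection inequality of Herbster and Warmuth (2001) gives $D(w_t,w_{t+1})\le D(w_t,w'_t)$. Hoeffding's lemma bounds the latter by $2\eta_t^2$, and Pinsker's inequality gives the first claim.

The square losses lie in $[0,2]$. The same argument shows that the weights placed on the runs move by at most $t^{-1/2}\le t^{-\alpha}$. Adding the two movements gives the second claim. ■

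The last two lemmas use the construction of Section A.1. When the target is zero and the three distinct forecasts are $x\in\mathbb R^3$, the states with zero loss form the line $\{a:\langle a,x\rangle=0\}$. If this line is moved slowly, the runs follow it at little cost. We show that the line can return to its starting position with the runs spread farther apart.

A *motion* is a smooth path $x:[0,1]\to\mathbb R^3$ with $|x(s)|=1/2$. It *carries* a state along a smooth path $a(s)\in\mathcal U$ if $\langle a(s),x(s)\rangle=0$ and $\frac d{ds}\ln a(s)$ is a multiple of $x(s)$.

For $\theta\in\mathbb R^3$, let $r(\theta,s)$ and $\sigma(\theta,s)$ be the mean and variance of the entries of $x(s)$ under weights proportional to $e^{\theta_k}$. The derivative of $r$ in $\theta$ along $x(s)$ is $\sigma$. For a state that starts on the line, being carried therefore means that $\vartheta:=\ln a$ solves
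$$\dot\vartheta=f(\vartheta,s),\qquad f:=-\frac{\partial r}{\partial s}\,\frac x\sigma .\tag{A.6}$$

Solutions of (A.6) stay on the moving line and cannot cross, and $\mathcal U$ is convex. So a motion that carries the endpoints of a segment carries the whole segment onto the segment between their images. Motions can be reversed. They can also be concatenated, after a change of sign if necessary, by a time change that is flat at the junctions.

**LEMMA A.3.** *For each sign $\varsigma$, some motion carries $\Gamma_\varsigma$ onto $\Gamma$.*

**Proof.** Consider the four-dimensional manifold of pairs $a\ne b$ in $\mathcal U$. Let $x:=a\times b$ be the cross product, so that $\langle a,x\rangle=\langle b,x\rangle=0$. Products and powers of vectors, such as $ax$ and $x^2$, are taken entrywise. In the coordinates $(\ln a,\ln b)$, define the tangent vector fields
$$\mathsf F:=(x,0),\qquad\mathsf G:=(0,x).$$
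Along an integral curve of either field, the normalized vector $x$ is a motion that carries both $a$ and $b$.

The Chow–Rashevskii theorem (Agrachev and Sachkov, 2004, Ch. 5) states the following. If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of the fields, run forward or backward. We compute the brackets.

Put $u:=\mathsf Fx=(ax)\times b$ and $v:=\mathsf Gx=a\times(bx)$. Then
$$\mathsf H:=[\mathsf F,\mathsf G]=(-v,u),$$
$$\mathsf H':=[\mathsf F+\mathsf G,\mathsf H]=(\mathsf Gu-2\mathsf Fv-\mathsf Gv,\ \ \mathsf Fu+2\mathsf Gu-\mathsf Fv).$$
Write $\sigma_a:=\langle a,x^2\rangle$ and $\kappa_a:=\langle a,x^3\rangle$, and likewise for $b$. Let $e:=x_1+x_2+x_3$ and $p:=x_1x_2x_3$. Differentiating $\langle a,x\rangle=\langle b,x\rangle=0$ gives
$$\langle a,u\rangle=-\sigma_a,\qquad\langle b,u\rangle=0,\qquad\langle a,v\rangle=0,\qquad\langle b,v\rangle=-\sigma_b.\tag{A.7}$$
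Since $(ax)\times(bx)=(p,p,p)$, we also have
$$\langle ax,u\rangle=\langle bx,v\rangle=0,\qquad\langle ax,v\rangle=\langle bx,u\rangle=-p .$$
Differentiating (A.7) now gives
$$\langle b,\mathsf Gu\rangle=p,\qquad\langle b,\mathsf Fv\rangle=2p,\qquad\langle b,\mathsf Gv\rangle=-\kappa_b,$$
$$\langle a,\mathsf Fv\rangle=p,\qquad\langle a,\mathsf Gu\rangle=2p,\qquad\langle a,\mathsf Fu\rangle=-\kappa_a .$$
Each $x_k$ is a root of $\prod_j(t-x_j)$. Averaging these three identities under $a$ and under $b$ gives $\kappa_a=e\sigma_a+p$ and $\kappa_b=e\sigma_b+p$.

The linear map $\omega(y,y'):=(\langle b,y\rangle,\langle a,y'\rangle)$ annihilates $\mathsf F$ and $\mathsf G$. By the preceding identities,
$$\omega(\mathsf H)=(\sigma_b,-\sigma_a),\qquad\omega(\mathsf H')=(\kappa_b-3p,\ 3p-\kappa_a)=e\,\omega(\mathsf H)-2p\,(1,-1).$$
Thus $\mathsf F,\mathsf G,\mathsf H,\mathsf H'$ are linearly independent whenever $p\ne0$ and $\sigma_a\ne\sigma_b$.

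Call a line *generic* if the entries of its normal $x$ are distinct and nonzero. On a generic line $p\ne0$. Also $\sigma_a\ne\sigma_b$, since otherwise $a-b$ would be orthogonal to the Vandermonde basis $(1,1,1),x,x^2$. The pairs that span generic lines form an open set. Those lying on one generic line with a given orientation form a connected subset of it. By the Chow–Rashevskii theorem, any nondegenerate compact segment of a generic line in $\mathcal U$ can be carried onto any other such segment of that line.

Finally, start from the endpoints $(a,b)$ of $\Gamma$ and follow $\mathsf G$ for a short time. The line turns about $a$, because $\langle bx,x\rangle>0$. At most six lines through $a$ are not generic, so we may stop at a generic one. This motion carries $\Gamma_\varsigma$ and $\Gamma$ onto two segments of that line. Apply it, carry the first segment onto the second, and then reverse it. ■

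**LEMMA A.4.** *For square or Huber loss, there are $\epsilon_0>0$ and $C_0\ge1$ with the following property. Let $t_0\le t\le T-n+1$ and $1/(nh)\le\epsilon\le\epsilon_0$. Let $I\subset[1/2,1]$ be a compact interval whose states at time $t$ form a set within Hausdorff distance $\epsilon$ of $\Gamma_\varsigma$. Then there are bounded data for the next $n$ rounds such that each run in $I$ loses at most*
$$C_0\Big(\frac{\epsilon^2}h+\frac1{nh^2}\Big),$$
*and after which (P) holds for two subintervals of $I$.*

**Proof.** Take the motion of Lemma A.3 and put $s_i:=i/n$. In round $t+i$, for $0\le i<n$, use target $0$ and forecasts $x(s_i)$, with the third entry repeated. All residuals are at most $1/2$ in size, so the two losses agree.

Fix a run in $I$ and any point of $\Gamma_\varsigma$ within $\epsilon$ of its state. Let $\vartheta$ solve (A.6) from that point, and let $\theta_0$ be the logarithm of the state. Without projection, the unnormalized log weights of the run satisfy
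$$\theta_{i+1}=\theta_i-h_ir_ix(s_i),\qquad h_i\in[h/4,h].$$
Here and below, a subscript $i$ on a function means evaluation at $(\theta_i,s_i)$. Initially $|\theta_0-\vartheta(0)|+|r_0|\le C\epsilon$.

We work up to and including the first index at which $|\theta_i-\vartheta(s_i)|>1$, or up to $n$ if there is none. All points involved lie in a fixed ball. On that ball $c\le\sigma\le1/4$, and the derivatives used below are bounded.

By the mean value theorem, $|r_{i+1}|\le(1-ch)|r_i|+C/n$. Hence
$$|r_i|\le C\epsilon(1-ch)^i+\frac C{nh}.\tag{A.8}$$
Put $\chi_i:=h|r_i|+1/n$, which bounds the step in $(\theta,s)$. By (A.8), $|r_i|+\chi_i\le C\epsilon$ and $\sum_i\chi_i\le C$.

Taylor's theorem gives
$$r_{i+1}-r_i=-h_ir_i\sigma_i+\frac1n\Big(\frac{\partial r}{\partial s}\Big)_i+O(\chi_i^2).$$
Multiply by $v_i$, where $v:=x/\sigma$, and use $r_{i+1}(v_{i+1}-v_i)=O(\epsilon\chi_i)$. This yields
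$$\theta_{i+1}-\theta_i=r_{i+1}v_{i+1}-r_iv_i+\frac{f_i}n+O(\epsilon\chi_i).$$
Sum over $i<j$ and subtract the integrated form of (A.6):
$$\theta_j-\vartheta(s_j)=\frac1n\sum_{i<j}\big[f(\theta_i,s_i)-f(\vartheta(s_i),s_i)\big]+O(\epsilon).$$
The discrete Gronwall inequality gives $|\theta_j-\vartheta(s_j)|\le C\epsilon$. For $\epsilon_0$ small, the distance therefore never exceeds $1$, and these bounds hold up to $j=n$. The carried segments form a compact subset of $\mathcal U$, so the run stays in $\mathcal U$ and the projection is indeed inactive.

The loss of the run is $\frac12\sum_{i<n}r_i^2$, and (A.8) gives the stated bound. It also gives $|r_n|\le C/(nh)$, so the final state is within $C/(nh)$ of the line through $\Gamma$.

Some runs in $I$ start within $\epsilon$ of each endpoint of $\Gamma_\varsigma$. They finish within $C\epsilon$ of the two endpoints of $\Gamma$, where $z=\pm2\delta$. The final value of $z$ is continuous in $\eta$, so for $\epsilon_0$ small its range over $I$ contains $[-1.1\delta,1.1\delta]$. Choose compact subintervals $I_\pm$ that it maps exactly onto $\{|z\mp\delta|\le\delta/10\}$. These satisfy (P) when $C_0$ is large enough. ■
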